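\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\var}{\mathrm{VaR}}
\newcommand{\covar}{\mathrm{CoVaR}}
\newcommand{\coes}{\mathrm{CoES}}
\newcommand{\Var}{\operatorname{var}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Nonparametric Inference for Extreme CoVaR and CoES\\ under Unknown Tail Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
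The Conditional Value-at-Risk (CoVaR) and the Conditional Expected Shortfall (CoES) measure the loss of an institution when the financial system is in distress. Available estimators at extreme levels are tied to one regime of tail dependence and to independent data, and the limit laws stated for the nonparametric ones are degenerate. In this paper, we estimate the extrapolation exponent from a path of intermediate empirical CoVaRs. The resulting estimators of extreme CoVaR and CoES have a non-degenerate joint normal limit under tail dependence, asymptotic independence and moderate negative association alike. The limit holds for strongly mixing data and is uniform over all extreme levels, which yields simultaneous confidence bands. A matching lower bound shows that neither the rate nor the constant can be improved uniformly under our assumptions. Finally, we find the exact rate and limit laws of the estimators of Zhong and Hou (2025).
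\end{abstract}

\section{Introduction}\label{sec:intro}

Financial institutions tend to suffer their worst losses when the whole market is in trouble, and a risk measure computed from one marginal distribution cannot detect this. The CoVaR of \cite{Adrian2016} was designed for the purpose. We work with the version of \cite{Girardi2013}. Let $X$ be the loss of an institution, $Y$ the loss of the system, and $\var_X(\tau)$, $\var_Y(\tau)$ their $\tau$-quantiles. Then $\covar_{X|Y}(\tau)$ is the $\tau$-quantile of $X$ given $Y\ge\var_Y(\tau)$, and
\begin{equation}\label{eq:coes}
\coes_{X|Y}(\tau)=\bE[X\mid X\ge\covar_{X|Y}(\tau),\,Y\ge\var_Y(\tau)].
\end{equation}
The conditioning event in \eqref{eq:coes} has probability $(1-\tau)^2$. At an extreme level $\tau_n'$, where $n(1-\tau_n')$ stays bounded, a sample of size $n$ typically contains no such event, and one has to extrapolate.

Existing methods derive the extrapolation from the extreme value index $\gamma_1$ of $X$ and a model for the joint tail. Under tail dependence, CoVaR grows like $(1-\tau)^{-2\gamma_1}$, and \cite{Nolde2022} estimate it through a parametric tail copula. Under asymptotic independence with coefficient $\eta\in(1/2,1)$ in the sense of \cite{Ledford1996}, \cite{Wang2026} prove asymptotic normality of a CoVaR estimator. They need a correctly specified parametric limit function with a positive derivative at the boundary, and the exponent is then $(3-1/\eta)\gamma_1$. The probabilistic studies of \cite{Das2023} and \cite{Li2025} show how strongly the growth of CoVaR depends on the copula.

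The work closest to ours is \cite{ZH2025}, who remove the parametric model under tail dependence. For independent data, a tail copula $R$ and an intermediate sequence $k$, their main theorem states that
\begin{equation}\label{eq:ZH}
\frac{k^{3/2}}{n}\left(\frac{\widetilde\covar{}^{(i)}_{X|Y}(\tau_n')}{\covar_{X|Y}(\tau_n')}-1,\ \frac{\widetilde\coes{}^{(i)}_{X|Y}(\tau_n')}{\coes_{X|Y}(\tau_n')}-1\right)^{\top}\xrightarrow{d}(1,1)^\top\gamma_1R_2(0,1)\,N(0,1),
\end{equation}
where $R_2=\partial R/\partial y$ and the estimators are recalled in Section \ref{sec:known}. However, $0\le R(x,y)\le x$ forces $R(0,\cdot)\equiv0$ and so $R_2(0,1)=0$. Their hypothesis $R_2(0,1)>0$ therefore cannot be met. Once it is dropped, the limit in \eqref{eq:ZH} is zero and gives no confidence interval. \cite{Zhong2026} treats asymptotic independence with $\eta>(7+\sqrt{17})/16$, with the same normalization and a limit that vanishes for the same reason. In addition, all these estimators require the user to know the regime, and none of the theorems covers, for instance, a general inverted extreme value copula.

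In this paper, we assume no tail copula and no coefficient $\eta$. We only ask that CoVaR varies regularly in its two levels, and we estimate its exponent directly. Our main result, Theorem \ref{th:main}, gives a non-degenerate joint normal limit for extreme CoVaR and CoES with normalization $k/(\sqrt n\log d_n)$, where $d_n$ is the extrapolation ratio. It allows serial dependence and is uniform over all levels beyond $\tau_n'$. To our knowledge, it is the first such result that holds across dependence regimes. Theorem \ref{th:lower} gives a matching lower bound, constant included, even for known margins. Theorem \ref{th:known} returns to tail dependence and replaces \eqref{eq:ZH} by a limit theorem at the faster rate $k/\sqrt n$.

Several ideas are borrowed. The estimator has the form of those of \cite{Hill1975} and \cite{Weissman1978}, and Hill-type averages of estimated quantiles are familiar from extremal regression \citep{Daouia2011,WangLiHe2012}. Joint tails with components growing at different rates were studied by \cite{Wadsworth2013}. Our serial conditions are modelled on \cite{Drees2003}, the linearization follows the method of \cite{Ghosh1971}, and the lower bound is a local asymptotic argument of the kind used for the tail index by \cite{Drees2001}.

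Section \ref{sec:meth} presents the assumptions, the estimators and the theorems. Section \ref{sec:ex} checks the assumptions in five families of models, and Section \ref{sec:con} concludes. All proofs are in the supplementary material at the end of the paper.

\section{Methodologies}\label{sec:meth}

We observe $n$ consecutive terms of a strictly stationary sequence $\{(X_i,Y_i)\}$, each distributed as $(X,Y)$, with continuous margins $F_X$ and $F_Y$. Put $U=1-F_X(X)$, $V=1-F_Y(Y)$ and $C(u,v)=\bP(U\le u,V\le v)$. For $s,v\in(0,1)$, define
\[
Q(s,v)=\inf\{x:\bP(X>x\mid V\le v)\le s\},\qquad q(v)=Q(v,v),\qquad e(v)=\int_0^1Q(sv,v)\,ds.
\]
Then $q(v)=\covar_{X|Y}(1-v)$ and $e(v)=\coes_{X|Y}(1-v)$. Whatever the copula is,
\begin{equation}\label{eq:exact}
\bP(X>Q(s,v),\,V\le v)=sv.
\end{equation}

\begin{assumption}\label{ass:rv}
We have $q(v)>0$ for small $v$, and there are $\xi,\zeta>0$ such that, for all $s>0$,
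\[
\lim_{v\downarrow0}\frac{q(sv)}{q(v)}=s^{-\xi}\qquad\text{and}\qquad\lim_{v\downarrow0}\frac{Q(sv,v)}{q(v)}=s^{-\zeta}.
\]
\end{assumption}

The index $\xi$ is the growth exponent of CoVaR, and $\zeta$ is the tail index of $X$ under stress, near its CoVaR. We measure the approximation errors by
\begin{gather*}
a(w)=\sup_{v\le w,\ y\ge0}\frac{|\log\{q(ve^{-y})/q(v)\}-\xi y|}{1+y},\\
b(w,\eps)=\sup_{v\le w,\ |y|\le1}\frac{|\log\{Q(ve^{-y},v)/q(v)\}-\zeta y|}{\eps+|y|},
\end{gather*}
and, when $\zeta<1$, by $c(w)=\sup_{v\le w}|\log\{(1-\zeta)e(v)/q(v)\}|$.

Let $\alpha_h$ be the strong mixing coefficients of the sequence. The event $A_i(v)=\{X_i>q(v),V_i\le v\}$ has probability $v^2$. Put
\[
\Psi_L(v)=v^{-2}\sum_{h>L}\min\big\{\bP(A_0(v)\cap A_h(v))+v^4,\ \alpha_h\big\}.
\]

\begin{assumption}\label{ass:ser}
~
\begin{enumerate}[label=(\alph*)]
\item $\sum_h\alpha_h<\infty$ and $\lim_{L\to\infty}\limsup_{v\downarrow0}\Psi_L(v)=0$.
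\item For $h\ge1$ and $s,t\in(0,1]$, the limit $\Lambda_h(s,t)=\lim_{v\downarrow0}v^{-2}\bP(A_0(v\sqrt s)\cap A_h(v\sqrt t))$ exists.
\end{enumerate}
\end{assumption}

The only tuning parameter is an integer $m=m(n)$. We write $p=\sqrt{m/n}$ and $\bar p=p+n^{-1/2}$.

\begin{assumption}\label{ass:m}
As $n\to\infty$, we have $m\to\infty$, $m/n\to0$, and
\begin{enumerate}[label=(\alph*)]
\item $\sqrt m\,a(\bar p)\to0$ and $b(\bar p,m^{-1/2})\to0$;
\item there are positive integers $l_n=o(r_n)$ with $r_nm/n\to0$ and $n\alpha_{l_n}/r_n\to0$.
\end{enumerate}
\end{assumption}

For independent data, Assumptions \ref{ass:ser} and \ref{ass:m}(b) always hold, with $\Lambda_h=0$ and $l_n=1$. Assumption \ref{ass:ser}(a) allows clusters of the events $A_i(v)$. It holds if $\alpha_h=o(h^{-2})$ and $\bP(A_h(v)\mid A_0(v))\le\psi_h+Kv^2$ with $\sum\psi_h<\infty$. Assumption \ref{ass:m}(b) holds for geometric mixing if $m=o(n/\log n)$. For summable $\alpha_h$ it holds if $m=o(n^{1/4})$, with $l_n\sim n^{1/2}$ and $r_n\sim n^{3/4}$.

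Assumption \ref{ass:m} restricts $m$ and not the distribution. Indeed, Assumption \ref{ass:rv} gives $a(w)\to0$ as $w\downarrow0$ by Potter's bounds \citep[Proposition B.1.9]{dHF2006}, and $b(w,\eps)\to0$ for fixed $\eps>0$ by the monotonicity of $Q(\cdot,v)$. Hence every $m$ that grows slowly enough is admissible, and no second-order condition is needed.

\subsection{On the two indices}

The next proposition expresses $\xi$ and $\zeta$ through the margin of $X$ and the copula.

\begin{proposition}\label{pro:ind}
Let $u\mapsto\var_X(1-u)$ be regularly varying at zero with index $-\gamma_1<0$. Suppose that, for some $\theta,\nu>0$ and some $g$ regularly varying at zero with index $\kappa>0$,
\begin{equation}\label{eq:H}
H_v(x):=v^{-2}C(xg(v),v)\to\theta x^\nu\quad\text{as }v\downarrow0,\text{ for all }x>0.
\end{equation}
Then Assumption \ref{ass:rv} holds with $\xi=\kappa\gamma_1$ and $\zeta=\gamma_1/\nu$. Suppose further that $g(v)=v^\kappa$ and that, for some $c_0,\mu>0$, some $\beta\ge0$ and every $x_0>0$,
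\begin{equation}\label{eq:poly}
\var_X(1-u)=c_0u^{-\gamma_1}\{1+O(u^{\mu/\kappa})\},\qquad\sup_{0<x\le x_0}x^{-\beta}|H_v(x)-\theta x^\nu|=O(v^\mu).
\end{equation}
Then $q(v)=c_0\theta^\zeta v^{-\xi}\{1+O(v^\mu)\}$ and $a(w)+b(w,1)=O(w^\mu)$, and Assumption \ref{ass:m}(a) holds whenever $m=o(n^{\mu/(\mu+1)})$. If $\gamma_1<\min(\beta,\nu)$, then also $c(w)=O(w^\mu)$.
\end{proposition}

Tail dependence, as in \cite{ZH2025}, corresponds to $(\kappa,\nu)=(2,1)$. The settings of \cite{Zhong2026} and \cite{Wang2026} correspond to $(\kappa,\nu)=(3-1/\eta,1)$. Section \ref{sec:ex} gives standard models with other values of both parameters.

\subsection{Extrapolative estimations based on a path of intermediate CoVaRs}

Let $Y_{1,n}\le\dots\le Y_{n,n}$ be the order statistics of the $Y_i$. Denote by $Z(j,k)$ the $j$-th largest of those $X_i$ for which $Y_i\ge Y_{n-k,n}$. Put
\[
p_j=\sqrt{j/n},\qquad k_j=\lfloor np_j\rfloor,\qquad Z_j=Z(j,k_j).
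\]
Thus $Z_j$ is the empirical CoVaR at level $1-p_j$. The $Z_j$ come from different subsamples and need not be monotone in $j$. Nevertheless, by \eqref{eq:exact}, they fluctuate like the upper order statistics of a single sample, whatever the dependence between $X$ and $Y$. With $j_0=\lceil\log m\rceil$, we therefore set
\[
\hat\xi=\frac{\sum_{j=j_0}^m\log(Z_j/Z_m)}{\sum_{j=j_0}^m\log(p/p_j)},\qquad\hat\zeta=\frac1{\log2}\log\frac{Z_m}{Z(2m,k_m)}.
\]
Writing $d_n(\tau)=p/(1-\tau)$, we propose
\begin{equation}\label{eq:est}
\widetilde\covar_{X|Y}(\tau)=d_n(\tau)^{\hat\xi}\,Z_m,\qquad\widetilde\coes_{X|Y}(\tau)=\frac{\widetilde\covar_{X|Y}(\tau)}{1-\hat\zeta}.
\end{equation}
The proofs show that all the logarithms used here and below are defined with probability tending to one.

Let $W$ be the centered Gaussian process on $(0,1]$ with covariance
\[
\Gamma(s,t)=s\wedge t+\sum_{h\ge1}\{\Lambda_h(s,t)+\Lambda_h(t,s)\},
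\]
and let $G=\int_0^1W(t)\,dt/t-W(1)$. If all $\Lambda_h$ vanish, as they do for independent data, then $G=-\int_0^1(1+\log t)\,dW(t)$ is standard normal.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:rv}--\ref{ass:m} hold, and let $\tau_n'<1$ be any levels with $d_n:=d_n(\tau_n')\to\infty$. Then $\hat\zeta\xrightarrow{\bP}\zeta$, $\sqrt m(\hat\xi-\xi)\xrightarrow d2\zeta G$, and
\begin{equation}\label{eq:unif}
\sup_{\tau_n'\le\tau<1}\left|\frac{\sqrt m}{\log d_n(\tau)}\log\frac{\widetilde\covar_{X|Y}(\tau)}{\covar_{X|Y}(\tau)}-\sqrt m(\hat\xi-\xi)\right|\xrightarrow{\bP}0.
\end{equation}
Suppose in addition that
\begin{equation}\label{eq:escond}
\zeta<1\qquad\text{and}\qquad\sqrt m\,\{b(\bar p,1)+c(\bar p)\}=o(\log d_n).
\end{equation}
Then \eqref{eq:unif} also holds with CoES in place of CoVaR, and in particular
\begin{equation}\label{eq:main}
\frac{\sqrt m}{\log d_n}\left(\log\frac{\widetilde\covar_{X|Y}(\tau_n')}{\covar_{X|Y}(\tau_n')},\ \log\frac{\widetilde\coes_{X|Y}(\tau_n')}{\coes_{X|Y}(\tau_n')}\right)^\top\xrightarrow d(1,1)^\top\,2\zeta G.
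\end{equation}
If $\log d_n=o(\sqrt m)$, each log-ratio in \eqref{eq:main} can be replaced by the ratio minus one.
\end{theorem}

Every extreme level satisfies $d_n\to\infty$. To compare \eqref{eq:main} with \eqref{eq:ZH}, take $k=k_m$, so that $\sqrt m\sim k/\sqrt n$. Our normalization is then $\sqrt{n/k}/\log d_n$ times that of \eqref{eq:ZH}. Under \eqref{eq:poly}, and with $1-\tau_n'$ polynomial in $n$, it can exceed $n^{t}$ for any $t<\mu/(2\mu+2)$.

\begin{remark}
CoES is sometimes defined as $(1-\tau)^{-1}\int_\tau^1\covar_{X|Y}(t)\,dt$, which in general differs from \eqref{eq:coes}. If $\xi<1$, the definition of $a$ gives $v^{-1}\int_0^vq(u)\,du=q(v)\{(1-\xi)^{-1}+O(a(v))\}$. Hence \eqref{eq:unif} and \eqref{eq:main} hold for this version too, with $1-\hat\xi$ in place of $1-\hat\zeta$ in \eqref{eq:est} and without \eqref{eq:escond}.
\end{remark}

Theorem \ref{th:main} turns a confidence interval $[\xi_-,\xi_+]$ for $\xi$ into a band for both risk measures. We consider two intervals of nominal level $1-\delta$.
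\begin{enumerate}[label=(\Roman*)]
\item If all $\Lambda_h$ vanish, take $\xi_\pm=\hat\xi\pm2\hat\zeta\,\Phi^{-1}(1-\delta/2)/\sqrt m$, where $\Phi$ is the standard normal distribution function.
\item In general, suppose that $\Var(G)>0$ and that Assumption \ref{ass:m}(a) holds with $2p$ in place of $\bar p$. Following \cite{IM2010}, fix $J\ge2$ and take $J$ segments of the sample, of length $\lfloor n/J-\sqrt n\rfloor$ and separated by gaps of length $\lfloor\sqrt n\rfloor$. Compute $\hat\xi$ on each segment with $\lfloor m/J\rfloor$ in place of $m$. Let $[\xi_-,\xi_+]$ be the usual Student interval based on these $J$ values.
\end{enumerate}

\begin{corollary}\label{cor:band}
Under Assumptions \ref{ass:rv}--\ref{ass:m} and $d_n\to\infty$, in both cases,
\[
\bP\left(Z_m\,d_n(\tau)^{\xi_-}\le\covar_{X|Y}(\tau)\le Z_m\,d_n(\tau)^{\xi_+}\ \text{for all }\tau\in[\tau_n',1)\right)\to1-\delta.
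\]
Under \eqref{eq:escond}, the limit is unchanged if $(1-\hat\zeta)\coes_{X|Y}(\tau)$ must also lie in the band.
\end{corollary}

\subsection{On optimality}

Only about $m$ observations determine $\hat\xi$, whereas the marginal tail of $X$ offers many more. The next theorem shows that they cannot help when the dependence is unknown. Put $\sigma_n=2\gamma_1\log d_n/\sqrt m$.

\begin{theorem}\label{th:lower}
Let $\gamma_1\in(0,1)$, $m\to\infty$, $m/n\to0$ and $d_n\to\infty$. There are laws $\bP_{n,\lambda}$, $\lambda\ge0$, of an independent sample with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The margins are always $F_X(x)=1-x^{-1/\gamma_1}$ and $F_Y(y)=1-1/y$. Uniformly for bounded $\lambda$, Assumption \ref{ass:rv} holds for large $n$ with $\xi=\zeta=\gamma_1+O(m^{-1/2})$, and Assumption \ref{ass:m} and \eqref{eq:escond} hold.
\item For all positive estimators $T_n$ and all $x>0$,
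\[
\lim_{\bar\lambda\to\infty}\liminf_{n\to\infty}\sup_{0\le\lambda\le\bar\lambda}\bP_{n,\lambda}\left(\left|\log\frac{T_n}{\covar_{X|Y}(\tau_n')}\right|>x\sigma_n\right)\ge2\{1-\Phi(x)\},
\]
where CoVaR is computed under $\bP_{n,\lambda}$. The same bound holds for CoES.
\item The estimators \eqref{eq:est} attain both bounds.
\end{enumerate}
\end{theorem}

This is optimality for a given threshold $p$, when nothing more is known about the dependence. A correctly specified model, as in \cite{Wang2026}, can give a faster rate.

\subsection{Extrapolative estimations under known tail dependence}\label{sec:known}

We now return to the estimators in \eqref{eq:ZH}. Let $k$ be an intermediate sequence, $m=\lceil k^2/n\rceil$ and $d_n^*=k/\{n(1-\tau_n')\}$. Let $\hat\gamma_1$ be the Hill estimator with threshold $X_{n-k,n}$. Put $Z^{(1)}=Z^{(3)}=Z(m,k)$ and $Z^{(2)}=Z(m,k-1)$, and
\[
k\hat\eta^{(1)}=\#\{l:X_l>Z^{(1)}\},\qquad k\hat\eta^{(2)}=\#\{l:X_l>Z^{(2)}\}+\tfrac12.
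\]
In this notation, the estimators of \cite{ZH2025} are
\[
\widetilde\covar{}^{(i)}_{X|Y}(\tau_n')=(d_n^*)^{2\hat\gamma_1}(\hat\eta^{(i)})^{-\hat\gamma_1}X_{n-k,n}\quad(i=1,2),\qquad\widetilde\covar{}^{(3)}_{X|Y}(\tau_n')=(d_n^*)^{2\hat\gamma_1}Z^{(3)},
\]
and $\widetilde\coes{}^{(i)}_{X|Y}=\widetilde\covar{}^{(i)}_{X|Y}/(1-\hat\gamma_1)$. We use
\begin{equation}\label{eq:hill}
\hat\gamma_1-\gamma_1=O_\bP(k^{-1/2}),\qquad X_{n-k,n}=c_0(n/k)^{\gamma_1}\{1+O_\bP(k^{-1/2})\}.
\end{equation}
Both relations follow from the second-order condition in their Assumption 2.1(c); see \citet[Theorems 2.4.8, 3.2.5 and B.2.2]{dHF2006}.

\begin{theorem}\label{th:known}
Let the data be independent, and let \eqref{eq:poly} hold with $\kappa=2$, $\nu=1$ and $\gamma_1<\min(\beta,1)$. Assume \eqref{eq:hill}, $k/\sqrt n\to\infty$, $k=o(n^{(2\mu+1)/(2\mu+2)})$, $d_n^*\to\infty$ and $\sqrt{k/n}\log d_n^*\to0$. Then, for $i=1,2,3$,
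\[
\frac k{\sqrt n}\left(\frac{\widetilde\covar{}^{(i)}_{X|Y}(\tau_n')}{\covar_{X|Y}(\tau_n')}-1,\ \frac{\widetilde\coes{}^{(i)}_{X|Y}(\tau_n')}{\coes_{X|Y}(\tau_n')}-1\right)^\top\xrightarrow d(1,1)^\top\gamma_1N(0,s_i^2),
\]
where $s_1^2=s_2^2=1-\theta$ and $s_3^2=1$.
\end{theorem}

The last condition on $d_n^*$ is automatic when $1-\tau_n'$ is polynomial in $n$. Under tail dependence $\theta=R_1(0,1)$, where $R_1=\partial R/\partial x$. So it is the first partial derivative that enters the limit, and the estimators with $i=1,2$ have a strictly smaller variance than the third. Their limit is degenerate exactly when $\theta=1$. Compared with Theorem \ref{th:main}, knowing that $\xi=2\gamma_1$ saves a factor $\log d_n$.

\section{Examples}\label{sec:ex}

In each model below, $X$ has a regularly varying tail with extreme value index $\gamma_1$, and we apply Proposition \ref{pro:ind}.

\begin{itemize}
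\item \emph{Tail dependence.} \cite{ZH2025} assume that $\theta=R_1(0,1)>0$ and that $|tC(x/t,1/t)-R(x,1)|\le Kt^{-\alpha_0}x^{\beta_0}$ with $\alpha_0>1$ and $\beta_0>\gamma_1$. With $g(v)=v^2$, this gives
\[
|H_v(x)-R(xv,1)/v|\le Kv^{\alpha_0+\beta_0-1}x^{\beta_0}.
\]
Hence \eqref{eq:H} holds, and $(\xi,\zeta)=(2\gamma_1,\gamma_1)$. If moreover $R(x,1)=\theta x+O(x^{1+\mu})$ with $\mu\le\alpha_0+\beta_0-1$, the second part of \eqref{eq:poly} holds with $\beta=\beta_0\wedge1$. This bound on the bias has no counterpart among their assumptions. When \eqref{eq:poly} holds with $\mu=\alpha_0+\beta_0-1$, their restriction on $k$ keeps $k^{3/2}/n$ below $n^{\mu/(2\mu+3)}$, whereas Theorem \ref{th:main} approaches $n^{\mu/(2\mu+2)}$.

The logistic model with parameter $\theta_0\in(0,1)$ violates their condition $\alpha_0>1$. It satisfies $0\le u-C(u,v)\le Kv(u/v)^{1/\theta_0}$ for small $u$ and $v$, so the second part of \eqref{eq:poly} holds with $\theta=\beta=1$ and $\mu=1/\theta_0-1$.

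\item \emph{Asymptotic independence with a positive boundary derivative.} The conditions of \cite{Zhong2026} and \cite{Wang2026} give $C(xv,v)=v^{1/\eta}\{c_*(x)+o(v^{2-1/\eta})\}$ uniformly in $x\le1$, where $c_*(x)\sim\theta x$ as $x\downarrow0$. Hence \eqref{eq:H} holds with $g(v)=v^{3-1/\eta}$ and $\nu=1$. If instead $C$ has a density that is continuous and positive at the origin, then \eqref{eq:H} holds with $\kappa=\nu=1$. This covers independence and the Frank copulas of either sign.

\item \emph{A common shock.} Let $\bP(X>x,Y>y)=\frac12(xy)^{-1/\gamma_1}+\frac12(x\vee y)^{-1/(\eta\gamma_1)}$ for $x,y\ge1$, with $\eta\in(1/2,1)$, as in \cite{Cai2020}. Both papers just cited simulate from this model, although its boundary derivative is zero. For $u\le v$,
\[
C(u,v)=\tfrac12(2u)^{1/\eta}\{1+O(u^{1/\eta-1})\}+O(uv).
\]
So \eqref{eq:poly} holds with $\kappa=2\eta$, $\nu=1/\eta$, $\beta=1$ and $\mu=\min(2\eta-1,2-2\eta)$. The exponent $\xi=2\eta\gamma_1$ is strictly less than $(3-1/\eta)\gamma_1$. For $\gamma_1<1$, the ratio of CoES to CoVaR tends to $1/(1-\eta\gamma_1)$ and not to $1/(1-\gamma_1)$.

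\item \emph{Inverted extreme value copulas.} Let $C(u,v)=\exp\{-\ell(-\log u,-\log v)\}$, where $\ell$ is a stable tail dependence function. Let $\kappa$ solve $\ell(\kappa,1)=2$, and suppose that $\ell(\cdot,1)$ has derivative $\nu$ at $\kappa$. Convexity gives $\nu\ge1/\kappa$. Write $\ell^{-1}$ for the inverse of $\ell(\cdot,1)$ and $z=\log(1/v)$. The solution of $C(u,v)=v^2e^{-y}$ is
\[
-\log u=z\,\ell^{-1}(2+y/z)=\kappa z+y/\nu+o(|y|),
\]
uniformly in $|y|\le1$. Hence $(\xi,\zeta)=(\kappa\gamma_1,\gamma_1/\nu)$. Under the first part of \eqref{eq:poly}, $a(w)=O(w^\mu)$ and $b(w,\eps)\le o(1)+O(w^\mu/\eps)$. Every $m=o(n^{\mu/(\mu+1)})$ therefore satisfies Assumption \ref{ass:m}(a), although \eqref{eq:escond} generally calls for a much smaller $m$. For smooth $\ell$, the Ledford--Tawn limit depends only on the gradient of $\ell$ at $(1,1)$, so it does not determine $\kappa$.

\item \emph{Gaussian copulas.} Let the correlation be $\rho$, and put $\sigma=\sqrt{1-\rho^2}$ and $y=\Phi^{-1}(1-v)$. By \cite{Savage1962}, the bivariate normal survival function at $(x,y)$ is equivalent to the density times $\sigma^4/\{(x-\rho y)(y-\rho x)\}$ when both factors in braces tend to $+\infty$. For $|\rho|<1/\sqrt2$ and $x=(\rho+\sigma)y+z/y$ with fixed $z$, this is equivalent to $v^2e^{-z/\sigma}\sigma/(\sigma-\rho)$. So \eqref{eq:H} holds with $g(v)=1-\Phi((\rho+\sigma)y)$, and
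\[
\xi=(\rho+\sigma)^2\gamma_1,\qquad\zeta=\sigma(\rho+\sigma)\gamma_1.
\]
For $\rho\ne0$, the function $g$ contains a power of $\log(1/v)$. With a Pareto margin this forces $m=o(\log^2n)$, so at extreme levels the CoVaR band is valid but its relative width does not shrink. For $\rho\ge1/\sqrt2$, we use $\Phi^{-1}(1-xv^2)=\sqrt2\,y+o(1)$. It shows that $\bP(V\le v\mid U\le xv^2)$ tends to $1/2$ if $\rho=1/\sqrt2$ and to $1$ otherwise, so that $(\xi,\zeta)=(2\gamma_1,\gamma_1)$.
\end{itemize}

\section{Conclusion}\label{sec:con}

We have shown that extreme CoVaR and CoES admit nonparametric inference without knowledge of the tail dependence regime and without serial independence. The estimators have one tuning parameter, come with simultaneous confidence bands, and attain a local minimax bound. The same technique gives the exact limit laws of the estimators in \eqref{eq:ZH}. Our results are asymptotic. We have not studied finite samples or a data-driven choice of $m$, and models with a logarithmic bias, such as the Gaussian copula, would benefit from a bias correction.

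\appendix
\section{Supplementary Material: Proofs}

Throughout, $K$ is a constant that may change from line to line, and $n$ is large. Assumptions \ref{ass:rv}--\ref{ass:m} are in force in Section \ref{sec:lem}. Define
\begin{gather*}
M(v)=\#\{i\le n:V_i\le v\},\qquad N(s,v)=\#\{i\le n:X_i>Q(s,v),\,V_i\le v\},\\
W_n(t)=m^{-1/2}\{N(p\sqrt t,p\sqrt t)-mt\}.
\end{gather*}
By \eqref{eq:exact}, $\bE N(s,v)=nsv$, so $W_n$ is centered. Since $\xi>0$ and $a(w)\to0$, for every $\delta>0$ there is $v_0>0$ such that
\begin{equation}\label{eq:nest}
A_i(u)\subset A_i(v)\quad\text{whenever }e^\delta u\le v\le v_0.
\end{equation}
We use the inequality $|\mathrm{cov}(f,f')|\le4\alpha_h$ for real variables bounded by one that depend on parts of the sequence $h$ steps apart \citep[Theorem 17.2.1]{IL1971}. For complex variables the constant is $16$.

\subsection{Auxiliary lemmas}\label{sec:lem}

\begin{lemma}\label{lem:var}
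Let $f_i=f(X_i,V_i)$ satisfy $|f_i|\le I(A_i(v))$. For every finite index set $\mathcal I$ and every $L\ge0$,
\begin{equation}\label{eq:var}
\Var\Big(\sum_{i\in\mathcal I}f_i\Big)\le|\mathcal I|\,\{(2L+1)\bE f_0^2+8v^2\Psi_L(v)\}.
\end{equation}
This is at most $K|\mathcal I|v^2$ for small $v$, and it is $o(|\mathcal I|v^2)$ if $v\to0$ and $\bE f_0^2=o(v^2)$. Moreover $\Var(M(v))\le n\omega(v)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.
\end{lemma}

\begin{proof}
The quantity $|\mathrm{cov}(f_0,f_h)|$ is bounded by each of $\bE f_0^2$, $4\alpha_h$ and $\bP(A_0(v)\cap A_h(v))+v^4$. Use the first bound for $h\le L$ and the other two for $h>L$. This gives \eqref{eq:var}, and the next two claims follow from Assumption \ref{ass:ser}(a). For $M$, take $\omega(v)=v+2\sum_{h\ge1}\min(v,\alpha_h)$ and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $G_n=\int_0^1W_n(t)\,dt/t-W_n(1)$. Then $G_n\xrightarrow dG$ and
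\[
\sum_{j=j_0}^m\frac{W_n(j/m)}j-W_n(1)=G_n+o_\bP(1).
\]
\end{lemma}

\begin{proof}
\emph{Finite-dimensional limits.} Fix $t_1,\dots,t_d\in(0,1]$ and reals $c_1,\dots,c_d$ with $\sum|c_l|\le1$. Let $f_i=\sum_lc_lI(A_i(p\sqrt{t_l}))$. By \eqref{eq:nest}, $|f_i|\le I(A_i(2p))$. Each $p^{-2}\mathrm{cov}(f_0,f_h)$ converges, by \eqref{eq:nest} for $h=0$ and by Assumption \ref{ass:ser}(b) for $h\ge1$. The sum of their absolute values over $h>L$ is at most $16\Psi_L(2p)$. Hence the series defining $\Gamma$ converges, and a sum of $r\to\infty$ consecutive $f_i$ has variance $rp^2\{\sum_{l,l'}c_lc_{l'}\Gamma(t_l,t_{l'})+o(1)\}$.

Cut the sample into $\lfloor n/r_n\rfloor$ blocks of length $r_n$. Discard the remainder and the last $l_n$ indices of each block. This removes $o(n)$ indices, whose contribution has variance $o(m)$ by Lemma \ref{lem:var}. Replacing the remaining block sums by independent copies changes the characteristic function of their total by at most $16n\alpha_{l_n}/r_n\to0$.

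It remains to check Lindeberg's condition. Let $B$ be the number of events $A_i(2p)$ that occur in one block. Since $r_np^2\to0$, the centered block sum is at most $B+1$ in absolute value. Let $B'$ be the number of ordered pairs of these occurrences that are more than $L$ steps apart. Then $B^2\le(2L+1)B+B'$, so $B^2\le2B'$ when $B\ge4L+2$. Since $\bP(A_0(v)\cap A_h(v))\le v^4+\alpha_h$, we get
\[
\frac n{r_nm}\,\bE[B^2I(B\ge4L+2)]\le\frac4{p^2}\sum_{L<h\le r_n}\bP(A_0(2p)\cap A_h(2p))\le16\Psi_L(2p)+64r_np^2.
\]
Let $n\to\infty$ and then $L\to\infty$. Lindeberg's condition follows, and the finite-dimensional laws of $W_n$ converge to those of $W$.

\emph{The integral.} Lemma \ref{lem:var} gives $\Var(W_n(t))\le Kt$. Thus the range $t\le\eps$ of the integral, and the range $j\le\eps m$ of the sum, have $L^2$ norm at most $K\sqrt\eps$. If $|\log(t'/t)|\le\delta\le1/2$, then by \eqref{eq:nest} both $A_i(p\sqrt t)$ and $A_i(p\sqrt{t'})$ lie between $A_i(e^{-\delta}p\sqrt t)$ and $A_i(e^\delta p\sqrt t)$. So \eqref{eq:var} gives
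\[
\Var(W_n(t)-W_n(t'))\le K\{(2L+1)\delta+\Psi_L(2p)\}.
\]
The bound vanishes when $n\to\infty$, $\delta\to0$ and $L\to\infty$, in this order. Hence the sum and the integral are approximated in $L^2$, as closely as we wish, by the same fixed Riemann sum. The process $W$ inherits both variance bounds, so its integral is approximated in the same way. Both claims follow.
\end{proof}

The next lemma is the main step. It reduces the whole path of empirical CoVaRs to the counts of the events $A_i(v)$. Put $S_j=\{N(p_j,p_j)-j\}/\sqrt j$ and $D_j=\log\{Z_j/q(p_j)\}$.

\begin{lemma}\label{lem:lin}
~
\begin{enumerate}[label=(\roman*)]
\item If $j=j(n)\to\infty$, $j\le m$ and $|k-np_j|\le2np_j/j$, then $\sqrt j\log\{Z(j,k)/q(p_j)\}=\zeta S_j+o_\bP(1)$.
\item $m^{-1/2}\sum_{j=j_0}^m|D_j-\zeta S_j/\sqrt j|=o_\bP(1)$.
\item $\hat\zeta-\zeta=O_\bP(m^{-1/2}+b(\bar p,1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
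We begin with four facts. First, $V_i$ is a nonincreasing function of $Y_i$. So the set $\{i:Y_i\ge Y_{n-k,n}\}$ is contained in $\{i:V_i\le v\}$ if $M(v)>k$, and contains it if $M(v)\le k$. Therefore
\begin{equation}\label{eq:sand}
\begin{aligned}
M(v)>k,\ \ N(s,v)<j&\quad\Longrightarrow\quad Z(j,k)\le Q(s,v),\\
M(v)\le k,\ \ N(s,v)\ge j&\quad\Longrightarrow\quad Z(j,k)>Q(s,v).
\end{aligned}
\end{equation}

Second, let $j\le m$ and $|k-np_j|\le2np_j/j$, which holds for $k=k_j$. If $8/j\le t\le1/3$, then $np_je^t-k$ and $k-np_je^{-t}$ are both at least $np_jt/2$. Chebyshev's inequality gives
\begin{equation}\label{eq:M}
\bP(M(p_je^t)\le k)+\bP(M(p_je^{-t})>k)\le\frac{8\,\omega(2p)}{jt^2}.
\end{equation}

Third, let $j\le m$, and let $s/p_j$ and $v/p_j$ stay in a compact subset of $(0,\infty)$. The limits in Assumption \ref{ass:rv} are locally uniform, so $Q(s,v)/q(p_j)$ is bounded away from $0$ and $\infty$. As $\xi>0$, the event $\{X_i>Q(s,v),V_i\le v\}$ is contained in $A_i(Kp_j)$. By Lemma \ref{lem:var},
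\begin{equation}\label{eq:N}
\Var(N(s,v))\le Kj.
\end{equation}

Fourth, for $|t|\le1$ and $|y+2t|\le1$, we use the parametrization
\begin{equation}\label{eq:par}
v=p_je^t,\qquad s=p_je^{-y-t},\qquad\text{so that}\quad\bE N(s,v)=je^{-y}.
\end{equation}
Here $s=ve^{-(y+2t)}$. If $v\le\bar p$, the definitions of $a$ and $b$ and Assumption \ref{ass:m}(a) give, uniformly in $j\le m$,
\begin{equation}\label{eq:Q}
\left|\log\frac{Q(s,v)}{q(p_j)}-\zeta y\right|\le K|t|+o(1)\,(j^{-1/2}+|y|).
\end{equation}

(i) Write $D=\log\{Z(j,k)/q(p_j)\}$. Fix $x\in\mathbb R$ and $\eps\in(0,1/2)$, and take $y=x/\sqrt j$ and $t=\pm\eps/\sqrt j$ in \eqref{eq:par}. Then $v\le p_j+n^{-1/2}\le\bar p$, $v/p_j\to1$ and $Q(s,v)/q(p_j)\to1$. So for each $\delta>0$, the events $\{X_i>Q(s,v),V_i\le v\}$ and $A_i(p_j)$ eventually both lie between $A_i(e^{-\delta}p_j)$ and $A_i(e^\delta p_j)$. Their symmetric difference thus has probability $o(p_j^2)$. By Lemma \ref{lem:var}, $N(s,v)-N(p_j,p_j)$ has variance $o(j)$, and hence
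\[
\{N(s,v)-j\}/\sqrt j=S_j-x+o_\bP(1).
\]
The bound in \eqref{eq:M} equals $8\omega(2p)/\eps^2$, which tends to zero. By \eqref{eq:sand} and \eqref{eq:Q}, with probability tending to one,
\[
S_j\le x-\eps\ \Longrightarrow\ \sqrt jD\le\zeta x+K\eps,\qquad S_j\ge x+\eps\ \Longrightarrow\ \sqrt jD\ge\zeta x-K\eps,
\]
where $K$ depends on neither $x$ nor $\eps$. The sequence $S_j$ is tight by \eqref{eq:N}. Applying the implications on a long finite grid of values $x$ with mesh $\eps$, we get $\bP(|\sqrt jD-\zeta S_j|>K\eps)\to0$. This proves (i).

(ii) We first bound all the $D_j$ at once. For $i\in\{j_0,2j_0,4j_0,\dots\}$ with $i\le m$, consider the inequalities
\[
M(2p_i)>\tfrac32np_i,\qquad N(p_i/4,2p_i)<i,\qquad M(p_i/2)\le\tfrac34np_i,\qquad N(8p_i,p_i/2)\ge2i.
\]
The two counts $N$ have means $i/2$ and $4i$. By Lemma \ref{lem:var} and \eqref{eq:N}, each inequality fails with probability at most $K/i$. So all of them hold, for all such $i$, with probability at least $1-K/j_0$. In that case \eqref{eq:sand} gives $Q(8p_i,p_i/2)<Z_j\le Q(p_i/4,2p_i)$ for $i\le j\le2i$. Hence $\max_{j_0\le j\le m}|D_j|\le K_1$ for a constant $K_1$. Also $n\bar p-k_m\ge\sqrt n$, so $\bP(M(\bar p)\le k_m)\le\omega(\bar p)$. Therefore
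\[
\Omega_n=\Big\{\max_{j_0\le j\le m}|D_j|\le K_1,\ M(\bar p)>k_m\Big\}\qquad\text{satisfies}\qquad\bP(\Omega_n)\to1.
\]

Next let $j_0\le j\le m$ and $8/\sqrt j\le y\le1/3$. Use \eqref{eq:par} with $t=\min\{y,\log(\bar p/p_j)\}$. If $t<y$, then $v=\bar p$, and $M(v)>k_j$ on $\Omega_n$. If $t=y$, then \eqref{eq:M} applies. By \eqref{eq:N}, $\bP(N(s,v)\ge j)\le K/(jy^2)$. So \eqref{eq:sand} and \eqref{eq:Q} give $\bP(D_j>Ky,\ \Omega_n)\le K/(jy^2)$. Using $(-y,-y)$ in place of $(y,t)$ gives the same bound for $-D_j$. The bound is trivial for smaller $y$, and $|D_j|\le K_1$ on $\Omega_n$. After enlarging $K$, we obtain
\[
\bP(\sqrt j\,|D_j|>x,\ \Omega_n)\le K/x^2\qquad\text{for all }x>0\text{ and }j_0\le j\le m.
\]
Since $\bE S_j^2\le K$, the variables $|\sqrt jD_j-\zeta S_j|I(\Omega_n)$ are uniformly integrable. Part (i) applies along every sequence $j(n)\in[j_0,m]$, because $j_0\to\infty$. Hence
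\[
\max_{j_0\le j\le m}\bE\big[|\sqrt jD_j-\zeta S_j|\,I(\Omega_n)\big]\to0.
\]
As $\sum_{j\le m}j^{-1/2}\le2\sqrt m$, this proves (ii).

(iii) Fix $x>0$. Use \eqref{eq:par} with $j=m$, $t=\pm1/(2\sqrt m)$ and $y=-\log2\pm x/\sqrt m$. Then $\bE N(s,v)=2me^{\mp x/\sqrt m}$, and the definitions of $a$ and $b$ give
\[
\left|\log\{Q(s,v)/q(p)\}+\zeta\log2\right|\le K\{(1+x)m^{-1/2}+b(\bar p,1)\}.
\]
Apply \eqref{eq:sand} to $Z(2m,k_m)$. By \eqref{eq:M} and \eqref{eq:N}, it lies between these two values of $Q(s,v)$ with probability at least $1-K/x^2-o(1)$. Since $D_m=O_\bP(m^{-1/2})$ by (i), the claim follows.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:meth}}

\begin{proof}[Proof of Proposition \ref{pro:ind}]
Let $x_v(s)=\max\{x:H_v(x)\le s\}$. Then $Q(sv,v)=\var_X(1-x_v(s)g(v))$. Since $H_v$ is monotone, \eqref{eq:H} gives $x_v(s)\to(s/\theta)^{1/\nu}$. The first claim follows by regular variation.

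Under \eqref{eq:poly}, $x_v(s)=(s/\theta)^{1/\nu}\{1+O(v^\mu)\}$ locally uniformly in $s>0$. Hence
\[
Q(sv,v)=c_0(\theta/s)^\zeta v^{-\xi}\{1+O(v^\mu)\},
\]
which gives the claims on $q$, $a$ and $b(w,1)$. Since $b(w,\eps)\le2b(w,1)/\eps$, Assumption \ref{ass:m}(a) holds if $\sqrt m\,p^\mu\to0$, that is, if $m=o(n^{\mu/(\mu+1)})$.

Finally, $H_v(sx_v(1))=s^\nu+O(v^\mu s^{\beta\wedge\nu})$ uniformly in $s\le1$. If $\gamma_1<\beta\wedge\nu$, integration by parts gives
\begin{align*}
\frac{e(v)}{q(v)}&=\{1+O(v^\mu)\}\int_0^1s^{-\gamma_1}\,d_sH_v(sx_v(1))\\
&=\{1+O(v^\mu)\}\Big\{1+\gamma_1\int_0^1s^{-\gamma_1-1}H_v(sx_v(1))\,ds\Big\}=\frac1{1-\zeta}+O(v^\mu).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By the definition of $a$,
\[
\big|\log(Z_j/Z_m)-\xi\log(p/p_j)-(D_j-D_m)\big|\le a(\bar p)\{1+\log(p/p_j)\}.
\]
Also $\sum_{j=j_0}^m\log(p/p_j)\sim m/2$ and $S_j/\sqrt j=\sqrt m\,W_n(j/m)/j$. Lemmas \ref{lem:lin} and \ref{lem:clt} therefore give
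\begin{equation}\label{eq:xi}
\sqrt m(\hat\xi-\xi)=\frac{2+o(1)}{\sqrt m}\sum_{j=j_0}^m(D_j-D_m)+o(1)=2\zeta G_n+o_\bP(1)\xrightarrow d2\zeta G.
\end{equation}
The consistency of $\hat\zeta$ follows from Lemma \ref{lem:lin}(iii), since $b(\bar p,1)\le b(\bar p,m^{-1/2})\to0$. For every $\tau\ge\tau_n'$,
\[
\left|\log\frac{\widetilde\covar_{X|Y}(\tau)}{\covar_{X|Y}(\tau)}-(\hat\xi-\xi)\log d_n(\tau)\right|\le|D_m|+a(\bar p)\{1+\log d_n(\tau)\}.
\]
Here $D_m=O_\bP(m^{-1/2})$, $a(\bar p)=o(m^{-1/2})$ and $d_n(\tau)\ge d_n\to\infty$. This proves \eqref{eq:unif}.

The log-ratios for CoES and for CoVaR differ by at most $|\log\{(1-\zeta)/(1-\hat\zeta)\}|+c(\bar p)$, for all $\tau\ge\tau_n'$. By Lemma \ref{lem:lin}(iii) and \eqref{eq:escond}, this is $o_\bP(\log d_n/\sqrt m)$. The claims for CoES follow. The last assertion follows from $e^x-1\sim x$ as $x\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
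By \eqref{eq:unif}, uniformly in $\tau\ge\tau_n'$,
\[
\frac{\log\{\covar_{X|Y}(\tau)/Z_m\}}{\log d_n(\tau)}=\xi+o_\bP(m^{-1/2}).
\]
Under \eqref{eq:escond}, the same holds with $(1-\hat\zeta)\coes_{X|Y}(\tau)$ in place of CoVaR. So it suffices that $\sqrt m(\xi_--\xi,\xi_+-\xi)$ converges in law to a pair with continuous margins that encloses zero with probability $1-\delta$. In case (I), this is Theorem \ref{th:main}. In case (II), Theorem \ref{th:main} applies to each segment. The $J$ estimators are asymptotically independent because $\alpha_{\lfloor\sqrt n\rfloor}\to0$. After normalization they converge to $J$ independent copies of a non-degenerate centered normal variable, for which the Student interval is exact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
\emph{Construction.} Let $\eps=\lambda/\sqrt m$ with $\lambda$ bounded, and put
\[
\chi(t)=\{(1+\eps)(t/p)^{2\eps}-1\}I(t\le p),\qquad\chi_1(u)=\int_0^1\chi(u\vee v)\,dv.
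\]
For $t\le p$ we have $|\chi(t)|\le\eps\{1+2\log(p/t)\}$. Hence $|\chi_1(u)|\le3\eps p\,I(u\le p)$. Also $\int_0^1\chi_1(u)\,du=\int_0^p2t\chi(t)\,dt=0$. So for large $n$,
\[
1+\chi(u\vee v)-2\chi_1(u)I(v>\tfrac12)-2\chi_1(v)I(u>\tfrac12)
\]
is a density on $(0,1)^2$ with uniform margins. Let $(U,V)$ have this density, and let $X=U^{-\gamma_1}$ and $Y=1/V$. This defines $\bP_{n,\lambda}$.

(a) For $v\le u\le p$, write $x=u/p$ and $y=v/p$. Integration gives
\begin{equation}\label{eq:Ceps}
C(u,v)=p^2\,\frac{(1+\eps)\,y\,x^{1+2\eps}+\eps\,y^{2+2\eps}}{1+2\eps}.
\end{equation}
Solving $C(u,v)=sv^2$ for small $v$ shows that Assumption \ref{ass:rv} holds with $\xi=\zeta=\gamma_1/(1+2\eps)$. For every $v\le p$ we have $C(v,v)\le v^2\le C(p,v)$, so \eqref{eq:Ceps} yields
\begin{equation}\label{eq:qeps}
\log q(v)=-\gamma_1\log p-\xi\log y-\xi\log\Big\{1+\frac\eps{1+\eps}(1-y^{2\eps})\Big\}.
\end{equation}
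The last logarithm vanishes at $y=1$ and is $2\eps^2$-Lipschitz in $\log y$. For $p\le v\le1/2$ we have $C(v,v)=v^2$, so $q(v)=v^{-\gamma_1}$. Hence $a(\bar p)\le K\eps^2+K\eps\log(\bar p/p)=O(1/m)$.

By \eqref{eq:Ceps}, $\partial\log C/\partial\log u$ lies in $[1+\eps,1+2\eps]$ for $v\le u\le p$. On $(0,p]^2$, $C$ is symmetric and homogeneous of degree $2+2\eps$, so this derivative lies in $[1,1+\eps]$ for $u\le v\le p$. If $p<u\vee v\le1/2$, the bound on $\chi$ gives $C=uv\{1+O(\eps)\}$ and $\partial C/\partial u=v\{1+O(\eps)\}$. The derivative is thus $1+O(\eps)$ throughout $(0,1/2]^2$. It follows that
\[
|\log\{Q(ve^{-z},v)/q(v)\}-\zeta z|\le K\eps|z|\qquad\text{for }v\le\bar p\text{ and }z\ge-1.
\]
So $b(\bar p,m^{-1/2})$ and $c(\bar p)$ are $O(m^{-1/2})$, which proves (a).

(b) Let $\vartheta_n(\lambda)$ be $\sigma_n^{-1}\log\covar_{X|Y}(\tau_n')$, computed under $\bP_{n,\lambda}$. By \eqref{eq:qeps}, uniformly for bounded $\lambda$,
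\begin{equation}\label{eq:shift}
\vartheta_n(\lambda)-\vartheta_n(0)=-\lambda+o(1).
\end{equation}
The same holds for CoES, since $c(\bar p)+|\zeta-\gamma_1|=O(m^{-1/2})=o(\sigma_n)$.

We now expand the likelihood ratio $\mathcal L_{n,\lambda}=d\bP_{n,\lambda}/d\bP_{n,0}$ under $\bP_{n,0}$. The last two terms of the density have mean zero, are $O(\eps p)$, and are supported on a set of measure $p$. Their contribution to $\log\mathcal L_{n,\lambda}$ has mean and variance $O(n\eps^2p^3)=O(p)$, so it is negligible. An observation with $U_i\vee V_i\le p$ contributes $\log(1+\eps)-\eps E_i$, where $E_i=2\log\{p/(U_i\vee V_i)\}$. There are $m\{1+o_\bP(1)\}$ such observations. Under $\bP_{n,0}$ we have $A_i(v)=\{U_i\vee V_i\le v\}$ almost surely, and hence $G_n=m^{-1/2}\sum_i(E_i-1)I(U_i\vee V_i\le p)$. Therefore, for every bounded sequence $\lambda=\lambda_n$,
\begin{equation}\label{eq:lan}
\log\mathcal L_{n,\lambda}=-\lambda G_n-\lambda^2/2+o_\bP(1),\qquad G_n\xrightarrow dN(0,1).
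\end{equation}
For fixed $\lambda$ the likelihood ratios are uniformly integrable, since they and their limit have mean one.

Fix $x'>x$ and $J\ge1$, and let $\lambda_i=2x'i$ for $0\le i\le J$. By \eqref{eq:shift}, the events $\mathcal E_i=\{|\sigma_n^{-1}\log T_n-\vartheta_n(\lambda_i)|\le x\}$ are disjoint for large $n$. So
\[
\sum_{i=0}^J\bP_{n,\lambda_i}(\mathcal E_i)\le\bE_{n,0}\max_i\mathcal L_{n,\lambda_i}\to\int\max_i\Phi'(z-\lambda_i)\,dz=1+J\{2\Phi(x')-1\}.
\]
Divide by $J+1$, and let $J\to\infty$ and then $x'\downarrow x$. This proves (b).

(c) Under $\bP_{n,0}$, \eqref{eq:unif} and \eqref{eq:xi} give $\sigma_n^{-1}\log\widetilde\covar_{X|Y}(\tau_n')-\vartheta_n(0)=G_n+o_\bP(1)$. Let $\lambda_n\to\lambda$. By \eqref{eq:lan} and Le Cam's third lemma, this quantity converges to $N(-\lambda,1)$ under $\bP_{n,\lambda_n}$. By \eqref{eq:shift}, the normalized error converges to $N(0,1)$. As this holds along every convergent sequence $\lambda_n$, it holds uniformly on $[0,\bar\lambda]$. The argument for CoES is the same.
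\end{proof}

\begin{proof}[Proof of Theorem \ref{th:known}]
The conditions on $k$ give $m\to\infty$, $\sqrt m\sim k/\sqrt n$ and $\sqrt m\,p^\mu\to0$. By Proposition \ref{pro:ind}, Assumptions \ref{ass:rv}--\ref{ass:m} hold with $(\xi,\zeta)=(2\gamma_1,\gamma_1)$. Since $m-1<k^2/n\le m$, both $k$ and $k-1$ are within $2np/m$ of $np$. Lemma \ref{lem:lin}(i) therefore gives $\sqrt m\log\{Z^{(i)}/q(p)\}=\gamma_1S_m+o_\bP(1)$. By Proposition \ref{pro:ind},
\[
q(1-\tau_n')/q(p)=(d_n^*)^{2\gamma_1}\{1+o(m^{-1/2})\}.
\]
Also $\sqrt m(\hat\gamma_1-\gamma_1)\log d_n^*=O_\bP(\sqrt{k/n}\log d_n^*)=o_\bP(1)$. Hence, for $i=1,2,3$,
\begin{equation}\label{eq:third}
\sqrt m\log\frac{(d_n^*)^{2\hat\gamma_1}Z^{(i)}}{\covar_{X|Y}(\tau_n')}=\gamma_1S_m+o_\bP(1).
\end{equation}
As $S_m\xrightarrow dN(0,1)$, this settles CoVaR for $i=3$.

Let $i\in\{1,2\}$. Put $u_n=1-F_X(q(p))$, $\hat u=1-F_X(Z^{(i)})$ and $N_X(u)=\#\{l:U_l\le u\}$. Then $nu_n\sim m/\theta$, $\hat u/u_n\xrightarrow{\bP}1$ and $k\hat\eta^{(i)}=N_X(\hat u)+O(1)$. The uniform tail empirical process $x\mapsto m^{-1/2}\{N_X(xp^2)-mx\}$ converges weakly to a Brownian motion on compact intervals \citep[Section 5.1]{dHF2006}. Its asymptotic equicontinuity gives
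\[
\sqrt m\log\frac{k\hat\eta^{(i)}}{n\hat u}=\theta\,\frac{N_X(u_n)-nu_n}{\sqrt m}+o_\bP(1).
\]
Almost surely $Z^{(i)}=\var_X(1-\hat u)$, which equals $c_0\hat u^{-\gamma_1}\{1+o_\bP(m^{-1/2})\}$ by \eqref{eq:poly}. Moreover $\sqrt m(\hat\gamma_1-\gamma_1)\log\hat\eta^{(i)}=O_\bP(\sqrt p\log(1/p))=o_\bP(1)$. With \eqref{eq:hill}, we obtain
\[
\sqrt m\log\frac{(\hat\eta^{(i)})^{-\hat\gamma_1}X_{n-k,n}}{Z^{(i)}}=-\gamma_1\sqrt m\log\frac{k\hat\eta^{(i)}}{n\hat u}+o_\bP(1).
\]
Adding \eqref{eq:third} gives
\[
\sqrt m\log\frac{\widetilde\covar{}^{(i)}_{X|Y}(\tau_n')}{\covar_{X|Y}(\tau_n')}=\frac{\gamma_1}{\sqrt m}\sum_{l=1}^n(f_l-\bE f_l)+o_\bP(1),\qquad f_l=I(A_l(p))-\theta I(U_l\le u_n).
\]
The $f_l$ are independent and bounded, and $A_l(p)\subset\{U_l\le u_n\}$. So $n\Var(f_1)/m\to1-2\theta+\theta=1-\theta$, and Lindeberg's theorem settles CoVaR for $i=1,2$.

Finally, the log-ratios for CoES and for CoVaR differ by $O_\bP(k^{-1/2})+O(c(\bar p))=o_\bP(m^{-1/2})$. All the log-ratios tend to zero, so they can be replaced by the ratios minus one.
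\end{proof}

\end{document}
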